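# A Short Proof of a Corrected Convergence Bound for the SDA-WSS2 Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franc (ECML PKDD 2014) states that SDA-WSS2, the dual ascent method underlying the FASOLE solver, stops after at most $T_0=8LD^2/(\varepsilon^2\lambda)$ updates for all $\varepsilon,\lambda>0$. We show that this statement is false, and that adding a constant multiple of the number $m$ of examples does not repair it. We then prove the bound $T_0+2mKL/\varepsilon$, where $K$ bounds the number of non-zero dual variables per example. The proof averages one inequality and has no case analysis. The same inequality gives a bound $\mathcal O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ that is independent of the number of labels, although its constant is exponential in $m$. Consequently $T_0$ itself is valid for all $\varepsilon$ below a threshold depending only on $m,\lambda,L,D$.

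## 1 Introduction

The dual of the Structured Output Support Vector Machine (SO-SVM) is a concave quadratic program with one simplex of variables for each training example. The SDA-WSS2 algorithm [2, Algorithm 2] visits the examples in turn and moves mass between two variables of a simplex. Theorem 1 of [2] asserts that, for all $\varepsilon>0$ and $\lambda>0$, the number $T$ of updates is at most

$$T_0=\frac{8LD^2}{\varepsilon^2\lambda}.$$

Here $\varepsilon$ is the precision, $\lambda$ the regularization constant, $L$ the largest loss and $D$ the largest feature norm.

This assertion cannot be proved at its stated strength, because it is false. The algorithm may have to update each of the $m$ examples, whereas $T_0$ does not depend on $m$ (Proposition 1). We give short proofs of two replacements.

- Theorem 1 holds for all $\varepsilon$ and $\lambda$. It keeps $T_0$, with its constant, and adds a term of order $1/\varepsilon$.
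- Theorem 2 gives $T\le T_0$ exactly as published, for all sufficiently small $\varepsilon$ and uniformly over all label sets.

Section 2 fixes the notation and recalls the algorithm. Section 3 contains the counterexamples and the proofs, which use no external results. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Formulation of the Problem

We are given examples $(x_i,y_i)$, $i=1,\dots,m$, a finite label set $\mathcal Y$, features $\psi(x,y)\in\mathbb R^n$ and a loss $\Delta$ with $\Delta(y,y)=0$. Write $\psi_i(y)=\psi(x_i,y)-\psi(x_i,y_i)$ and $\Delta_i(y)=\Delta(y_i,y)$, and put

$$L=\max_{y,y'}\Delta(y,y'),\qquad D=\max_{i,y}\|\psi(x_i,y)\|,\qquad C=\frac{4D^2}{\lambda}.$$

We exclude the trivial cases $L=0$ and $D=0$. Note that $T_0=2CL/\varepsilon^2$ and $\|\psi_i(u)-\psi_i(v)\|\le 2D$ for all $i,u,v$.

The SO-SVM dual maximizes

$$F(\alpha)=\sum_{i,y}\alpha_i(y)\Delta_i(y)-\frac\lambda2\|w\|^2,\qquad w=-\frac1\lambda\sum_{i,y}\alpha_i(y)\psi_i(y),$$

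subject to $\alpha\ge0$ and $\sum_y\alpha_i(y)=1/m$ for every block $i$. The total mass is one, so the optimal value satisfies $F^*\le L$.

The partial derivatives of $F$ are the scores $s_i(y)=\Delta_i(y)+\langle w,\psi_i(y)\rangle$. The gap of block $i$ is

$$G_i=\max_u\ \sum_v m\,\alpha_i(v)\big(s_i(u)-s_i(v)\big). \tag{1}$$

Expanding the square shows that moving mass $t$ from $\alpha_i(v)$ to $\alpha_i(u)$ increases $F$ by

$$t\big(s_i(u)-s_i(v)\big)-\frac{t^2}{2\lambda}\|\psi_i(u)-\psi_i(v)\|^2. \tag{2}$$

**Algorithm (SDA-WSS2 [2]).** Start from $\alpha_i(y_i)=1/m$ for all $i$, so that $w=0$ and $F=0$. A *pass* visits $i=1,\dots,m$. If $G_i\le\varepsilon$, the block is skipped. Otherwise it receives one *update*:

1. Choose a label $u$ with the largest score $s_i(u)$.
2. Choose $v$ with $\alpha_i(v)>0$ and $t\in[0,\alpha_i(v)]$ to maximize (2), and move mass $t$ from $v$ to $u$.

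The algorithm stops after a pass with no update.

The increase $\delta$ of $F$ in an update is called its *gain*. As in the text of [2], the label $v$ maximizes the actual gain. (The first case of the printed formula (9) in [2] omits a square and a factor $1/2$.) Our upper bounds hold however ties are broken.

## 3 Proposed Convergence Analysis

### 3.1 Why a Correction Is Needed

**Proposition 1.**

*(a) For every $m$, every $\lambda>0$ and every $\varepsilon\in(0,1)$, there is a two-class problem with $L=D=1$ on which $T\ge m$. Hence $T>T_0$ whenever $m>8/(\varepsilon^2\lambda)$.*

*(b) No bound $T\le f(L,D,\lambda,\varepsilon)+cm$ with an absolute constant $c$ holds for all runs.*

*Proof.* (a) Take $\mathcal Y=\{-1,+1\}$, the 0/1 loss and $\psi(x,y)=yx$. Let $x_i$ be the $i$-th unit vector of $\mathbb R^m$, and let $y_i=+1$. At the first visit to block $i$, the vector $w$ lies in the span of $x_1,\dots,x_{i-1}$. Thus $s_i(-1)=1$, $s_i(+1)=0$ and $G_i=1>\varepsilon$. The first pass therefore makes $m$ updates. For instance, $\lambda=1$, $\varepsilon=1/2$ and $m=33$ give $T\ge33>32=T_0$.

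(b) For each $r\ge1$ we construct runs with $T\ge rm$, where $m$ is arbitrarily large and $L,D,\lambda,\varepsilon$ depend only on $r$.

Take $\mathcal Y=\{0,\dots,r\}$, the 0/1 loss, $y_i=0$, $\lambda=1/2$, $\varepsilon=9^{-2r}/2$ and an even $m\ge4$. Break ties towards the smallest label. With $e_0,\dots,e_{2r}$ orthonormal, put $d_j=3^{-j}(e_j-e_{j-1})$. Let $\psi(x_i,0)=0$. Let the increment $\psi(x_i,y)-\psi(x_i,y-1)$ be $d_{2y-1}$ for the first half of the examples and $d_{2y}$ for the second half.

We claim that in the $\ell$-th half-pass, $1\le\ell\le2r$, every visited block moves all its mass to the next label, along $d_\ell$. Suppose this has been so up to the current visit. Let $z_j$ be the fraction of the relevant half that has moved along $d_j$, and set $z_0=z_{2r+1}=0$. Then $w=-\sum_jz_jd_j$, and the score increment along $d_j$ is

$$\sigma_j=\mathbf 1[j\le2]+9^{-j}\big(3z_{j-1}-2z_j+z_{j+1}/3\big).$$

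Here $z_j=1$ for $1\le j<\ell$ and $z_j=0$ for $j>\ell$. Hence $\sigma_j\ge9^{-j}$ for $j\le\ell$, and $\sigma_j=0$ for $j\ge\ell+2$. So $u$ is the next label, and $G_i=\sigma_\ell>\varepsilon$. The unconstrained maximizer of (2) is $\lambda\sigma_\ell/\|d_\ell\|^2\ge1/4\ge1/m$, so all the mass moves. This proves the claim, and $T\ge rm$ follows. ∎

### 3.2 The Corrected Bound

**Lemma 1.** *If an updated block $i$ has at most $k$ non-zero variables before the update, then the gain $\delta$ is positive and satisfies*

$$\frac1\delta<\frac{2C}{\varepsilon^2}+\frac{2mk}{\varepsilon}\qquad\text{and}\qquad G_i\le mk\delta+\sqrt{2C\delta}. \tag{3}$$

*Proof.* Fix $\theta>0$. For each $v$ with $\alpha_i(v)>0$, the algorithm could have moved the mass $t=\min\{\alpha_i(v),\theta\}$. By (2), $\delta\ge t(s_i(u)-s_i(v))-Ct^2/2$. Since $\delta\ge0$, this gives

$$s_i(u)-s_i(v)\le\frac\delta t+\frac{Ct}2\le\frac{\delta}{\alpha_i(v)}+\frac\delta\theta+\frac{C\theta}2.$$

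Averaging with the weights $m\alpha_i(v)$, which sum to one, yields

$$\varepsilon<G_i\le mk\delta+\frac\delta\theta+\frac{C\theta}2.$$

The choice $\theta=\varepsilon/C$ gives $\varepsilon/2<\delta(mk+C/\varepsilon)$, which proves positivity and the first inequality. The choice $\theta=\sqrt{2\delta/C}$ gives the second. ∎

**Theorem 1.** *Let $K\le|\mathcal Y|$ be the largest number of non-zero variables in any one block during the run. For all $\varepsilon>0$ and $\lambda>0$, the algorithm stops, and*

$$T\le\frac{8LD^2}{\varepsilon^2\lambda}+\frac{2mKL}{\varepsilon}.$$

*Proof.* The gains sum to at most $L$, because $F$ starts at $0$ and $F^*\le L$. By Lemma 1, each gain exceeds $(2C/\varepsilon^2+2mK/\varepsilon)^{-1}$. ∎

### 3.3 A Bound Independent of the Label Set

In structured problems $|\mathcal Y|$ is huge, so we also want a bound that does not involve $K$. An update creates at most one new non-zero variable. Therefore Lemma 1 applies in pass $p$ with $k=p$.

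**Theorem 2.** *Put $B=mC$, and let $J$ be the least positive integer with $2^J\varepsilon\ge\sqrt{2BL}+BJ^2$. Then*

$$T\le m\,2^{32m+J}.$$

*In particular, $T=\mathcal O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ as $\varepsilon\to0$, with a constant depending only on $m,\lambda,L,D$. Hence there is $\varepsilon_0=\varepsilon_0(m,\lambda,L,D)>0$ such that $T\le8LD^2/(\varepsilon^2\lambda)$ for all $\varepsilon\le\varepsilon_0$.*

*Proof.* Let $h_p$ be the value of $F^*-F$ after $p$ passes, and let $\Gamma_p=h_{p-1}-h_p$. After termination we append passes in which every block is skipped. Put $q=2^J$.

*One pass.* Let $\delta_i$ be the gain at block $i$ in pass $p$, with $\delta_i=0$ if the block is skipped. At the chosen step $t$, the derivative of (2) is non-negative. Thus the gain is at least $t^2\|\psi_i(u)-\psi_i(v)\|^2/(2\lambda)$, so the update moves $w$ by at most $\sqrt{2\delta_i/\lambda}$. By (1), the gap of any other block is $2D$-Lipschitz in $w$, and so it changes by at most $\sqrt{2C\delta_i}$.

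When block $i$ is visited, its gap is at most $\varepsilon$ or satisfies (3) with $k=p$. At the start of the pass we therefore had

$$G_i\le\varepsilon+mp\,\delta_i+\sum_{j\le i}\sqrt{2C\delta_j}\le\varepsilon+mp\,\delta_i+\sqrt{2B\Gamma_p},$$

where the last step is Cauchy–Schwarz. Concavity gives $F^*-F\le\frac1m\sum_iG_i$ at every feasible point. Hence $h_{p-1}\le\varepsilon+p\Gamma_p+\sqrt{2B\Gamma_p}$, that is,

$$p\,h_p-(p-1)h_{p-1}\le\varepsilon+\sqrt{2B\Gamma_p}. \tag{4}$$

*The first $q$ passes.* Let $S=q\varepsilon+\sum_{p=1}^{q}\sqrt{2B\Gamma_p}$. Summing (4) gives $rh_r\le S$ for all $r\le q$. For each of the $J$ values $r=1,2,4,\dots,q/2$, Cauchy–Schwarz then gives

$$\sum_{r<p\le2r}\sqrt{2B\Gamma_p}\le\sqrt{2B\,rh_r}\le\sqrt{2BS}.$$

Using $\Gamma_1\le L$ and the definition of $J$, we obtain

$$S\le q\varepsilon+\sqrt{2BL}+J\sqrt{2BS}\le q\varepsilon+\sqrt{2BL}+BJ^2+\frac S2\le2q\varepsilon+\frac S2.$$

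Thus $h_q\le S/q\le4\varepsilon$.

*The remaining passes.* Since $q\ge C/\varepsilon$, Lemma 1 shows that an update in a pass $p>q$ gains more than $\varepsilon/(4mp)$. If $r\ge q$ and the passes $r+1,\dots,2r$ all contain updates, they together gain more than $\varepsilon/(8m)$. As $h_q\le4\varepsilon$, there cannot be $32m$ such doublings. So fewer than $2^{32m}q$ passes contain updates, and each contains at most $m$.

Finally, $J=\mathcal O(\log\varepsilon^{-1})$, and for $J\ge2$ minimality gives $2^{J-1}\varepsilon<\sqrt{2BL}+BJ^2$. Hence $2^J=\mathcal O(\varepsilon^{-1}\log^2\varepsilon^{-1})=o(\varepsilon^{-2})$, which proves the remaining assertions. ∎

## 4 Relation to Existing Analyses

**The original bound [2].** The algorithm and the expression $T_0$ are due to Franc. His proof is in an online supplement that was not available to us, so we cannot compare the proofs line by line or identify the step that fails. The main text of [2] works with separate gain formulas for clipped and unclipped steps. Lemma 1 needs neither formula and treats all updates at once. We know of no other proof, or earlier correction, of the theorem.

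**Rate certifying pairs [3,6].** Hush and Scovel, and later List and Simon, analyze decomposition methods by showing that a small working set captures a definite share of the optimality gap. Lemma 1 is in that tradition. Comparing an exact line search with a convenient trial step is also standard. Here the trial step $\min\{\alpha_i(v),\theta\}$ keeps the number of variables out of the $1/\varepsilon^2$ term.

**Block-coordinate Frank-Wolfe methods [1,5].** The bound of Lacoste-Julien et al. [5] for randomly chosen blocks contains a term $2mh_0/\varepsilon$, where $h_0$ is the initial suboptimality. It is the analogue of the added term in Theorem 1. In Theorem 2 we transfer block gaps to the start of a pass, using a Lipschitz estimate and a bound on the step length by the gain. This technique comes from Beck, Pauwels and Sabach [1, Lemmas 3.2 and 4.8]. Their method takes a Frank-Wolfe step on every block, so their rates do not cover two-variable updates or skipped blocks.

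**Pairwise Frank-Wolfe methods [4,7,8,9].** Osokin et al. [7] describe SDA-WSS2 as a block pairwise Frank-Wolfe method. For their own variant they prove geometric decrease only when no block would take a drop step. For a single block, Lacoste-Julien and Jaggi [4] bound the number of swap steps by a count that is factorial in the number of vertices. Later work changes the algorithm to remove these steps [9] or to cap them [8]. We need neither device, because choosing $v$ by its gain makes every update productive.

## 5 Conclusions

The bound $8LD^2/(\varepsilon^2\lambda)$ for SDA-WSS2 does not hold for all parameters. One averaging inequality shows that it holds after adding $2mKL/\varepsilon$. The same inequality shows that it holds unchanged for small $\varepsilon$, whatever the number of labels. The threshold on $\varepsilon$ that we obtain is exponentially small in $m$. We leave open whether the number of updates has a bound that is both independent of the label set and polynomial in $m$, $L/\varepsilon$ and $C/\varepsilon$.
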